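# Online Reinforcement Learning with a Linear Q\*: Exponential in the Features, Logarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordon's online fitted Q-learning needs an averaging approximator and a given exploration policy, and its limit may differ from $Q^*$. We give an algorithm that explores by itself in any episodic or discounted MDP whose optimal Q function lies in $[0,1]$ and is a bounded linear combination of $k$ given features. Its expected regret over $K$ trials is $O(9^k\sqrt K)$ times a logarithm of $K$, the horizon and the size of the weights. For large $K$, with no limit on the number of actions, regret $2^{\Omega(k)}\sqrt K$ is unavoidable. If trials start from a fixed distribution, or if we seek the best average reward and the bias has bounded span, only the differences between actions need be linear.

## 1 INTRODUCTION

Background on fitted methods can be found in (Gordon, 1995a, Gordon, 1995b).

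Consider an unknown Markov decision process, together with a *decoder* that turns $k$ weights $w$ into the Q function $\phi(x,a)\cdot w$. Suppose that each $\phi(x,a)$ is a probability vector and that the agent follows a fixed exploration policy. Then a form of Q-learning converges (Gordon, 1995b); see (Wang, 2026) for recent rates. But someone must supply the exploration policy. The limit depends on that policy, and it need not be $Q^*$ even when the decoder can represent $Q^*$.

One would like an agent that learns to act well whenever the decoder can represent $Q^*$. Efficient agents are known under further assumptions, such as:

- deterministic transitions (Wen and Van Roy, 2017);
- closure of the decoder's range under backups (Zanette *et al.*, 2020);
- a linear $V^*$ as well as a linear $Q^*$ (Du *et al.*, 2021).

Without such assumptions, the number of samples can be exponential in $k$ (Weisz *et al.*, 2021, Wang *et al.*, 2021).

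The known upper bounds for general MDPs are much worse than this. We can round the feature vectors to a grid and use an algorithm for aggregated states (Dong *et al.*, 2019). For horizon $H$ and accuracy $\eta$ this takes $(H/\eta)^{O(k)}$ trials, and the regret after $K$ trials grows like $K^{(k+1)/(k+2)}$. Given a simulator we can instead fit the weights by least squares, at a cost exponential in $H$ (Weisz *et al.*, 2021).

So it has been unclear whether each new feature multiplies the cost of learning by a power of $H/\eta$ or only by a constant. The following sections show that it is a constant, and that the horizon enters the number of trials only through a logarithm.

## 2 LINEAR DECODERS

This section states the results. Section 3 starts from an idealized algorithm and turns it into an online one, and section 4 proves the lower bounds.

The MDP has countably many states and finitely many actions at each. At state $x$ the learner sees a vector $\phi(x,a)\in\mathbb R^k$ for each action $a$, with $\|\phi(x,a)\|_1\le1$. The entries may be negative. We use rewards, which lie in $[0,1]$, instead of costs.

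A *trial* takes at least one step and ends at a terminal state of value zero. From any state and under any policy, its expected length is at most $H$. We assume $0\le Q^*\le1$, and write

$$V^*(x)=\max_aQ^*(x,a),\qquad g^*(x,a)=V^*(x)-Q^*(x,a).$$

We call $g^*$ the *gap*. Whatever the action, Bellman's equation says that $r_t+g^*(x_t,a_t)+V^*(x_{t+1})$ has conditional mean $V^*(x_t)$. Since $V^*$ is bounded and trials end with probability 1, every policy satisfies

$$E\Big[\sum_t\big(r_t+g^*(x_t,a_t)\big)\,\Big|\,x_1\Big]=V^*(x_1).\tag{1}$$

Let $G=\sum_tr_t$ be the return of a trial. The regret $R_K$ is the expected sum of $V^*(x_1)-G$ over $K$ trials. By (1), it is also the expected sum of the gaps of all the actions taken.

A discounted MDP with rewards in $[0,1-\gamma]$ is a special case, with $H=1/(1-\gamma)$: after each step, declare the trial over with probability $1-\gamma$.

Throughout, $B\ge1$, and $w^*$ is an unknown vector with $\|w^*\|_\infty\le B$. The constants hidden by $O(\cdot)$ are absolute.

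**Theorem 1.** *Suppose that one of the following holds.*

*(a) $|Q^*(x,a)-\phi(x,a)\cdot w^*|\le\epsilon$ for all $x,a$. The start states are arbitrary and may depend on the past.*

*(b) $|Q^*(x,a)-b(x)-\phi(x,a)\cdot w^*|\le\epsilon$ for all $x,a$, where $b$ is an arbitrary unknown function. Each start state is drawn independently from one fixed distribution.*

*In each case there is an algorithm which, given $B$, $H$, $K$ and $\epsilon$, achieves*

$$R_K\le O\big(9^k\sqrt K\,\log(2BHK)\big)+10\,\epsilon HK.$$

In case (a), a discounted problem needs no resets, since each trial can start where the last one stopped. Approximation error then costs $10\epsilon/(1-\gamma)$ per trial, whatever the value of $k$.

In case (b) with $\epsilon=0$, the policy of a randomly chosen trial is $\eta$-optimal in expectation after $2^{O(k)}\eta^{-2}\log^2(2BH/\eta)$ trials. We know of no earlier bound of the form $f(k)\,\mathrm{poly}(H,1/\eta)$ for general stochastic MDPs with a linear $Q^*$.

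The method also works with neither trials nor discounting.

**Theorem 2.** *Consider a continuing MDP with rewards in $[0,1]$. Suppose that $\rho^*$ and $Q^*$ solve*

$$\rho^*+Q^*(x,a)=E[\,r+V^*(x')\mid x,a\,],\qquad V^*(x)=\max_aQ^*(x,a),$$

*with $\sup V^*-\inf V^*\le s$. Suppose that $Q^*$ satisfies the inequality in (b). There is an algorithm which, given $B$, $s$, $T$ and $\epsilon$, achieves on a single run of $T$ steps*

$$T\rho^*-E\sum_{t\le T}r_t\le O\big((1+s)\,9^k\sqrt T\,\log(2BT)\big)+10\,\epsilon T.$$

We make no claim about the running time of these two algorithms. At the end of section 3 we give an incremental version, with $(2k)^{O(k)}$ in place of $9^k$, and bound its running time.

Both the exponential and the square root are necessary.

**Theorem 3.** *(i) There is a constant $c_0>0$ with the following property. For every sufficiently large $k$, every $\gamma\in[1/2,1)$, every $K$ and every learner, some $\gamma$-discounted MDP with a fixed start state has*

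$$R_K\ge\tfrac1{288}\min\big(K,\sqrt{2^{c_0k}K}\big).$$

*This MDP has $2^{\Theta(k)}$ actions and satisfies (a) with $\epsilon=0$ and $B=1$. Every $\phi(x,a)$ is a probability vector.*

*(ii) For $k\ge3$, $T\ge k^22^k$ and every learner, some MDP as in theorem 2 has regret at least $\sqrt{2^kT}/64$. It has $k$ actions, $\epsilon=0$, $b=0$ and $B=s=1$.*

So, for large $K$ and an exactly linear $Q^*$, the minimax regret is $2^{\Theta(k)}\sqrt K$ up to the logarithm. We do not determine the base of the exponential. Note also that one weight vector must serve for the whole MDP. A finite-horizon model with separate weights at each stage counts as having $kH$ features.

## 3 LEARNING BY REFLECTION

The algorithm keeps a convex set of candidate parameters. To test a group of candidates, it reflects the center of the set through the group and acts greedily for the resulting point, which may lie well outside the set.

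We first define the parameter $\theta\in\mathbb R^d$ and the return $v_\theta(x)$ that it promises from start state $x$.

- In case (a), let $d=k$, $\theta=w$ and $v_\theta(x)=\max_a\phi(x,a)\cdot w$. Put $v^*(x)=V^*(x)$ and $\theta^*=w^*$.
- In case (b), let $d=k+1$, $\theta=(\theta_0,w)$ and $v_\theta(x)=\theta_0$. Let $v^*(x)$ be the constant $v^*=E\,V^*(x_1)$, and put $\theta^*=(v^*,w^*)$.

In both cases the predicted gap is

$$g_\theta(x,a)=\max_{a'}\big(\phi(x,a')-\phi(x,a)\big)\cdot w.$$

Both $v_\theta$ and $g_\theta$ are convex in $\theta$. An action is *greedy* for $\theta$ if its predicted gap is zero.

The *residual* of a trial of length $L$ is the observable function

$$e(\theta)=v_\theta(x_1)-G-\sum_{t=1}^Lg_\theta(x_t,a_t).$$

We need three facts about it. First, $e$ is concave. This is clear in case (b). In case (a) it holds because $v_\theta(x_1)-g_\theta(x_1,a_1)=\phi(x_1,a_1)\cdot w$ is linear.

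Second, if every action of the trial is greedy for $\psi$, then

$$e(\psi)=v_\psi(x_1)-G.\tag{2}$$

Third, let $e^*=v^*(x_1)-G-\sum_tg^*(x_t,a_t)$, which has mean zero by (1). Put $\delta=1/(HK)$ and $\Theta^*=\theta^*+[-\delta,\delta]^d$. For $\theta\in\Theta^*$ we have $|v_\theta-v^*|\le\epsilon+\delta$ and $|g_\theta-g^*|\le2(\epsilon+\delta)$. Therefore

$$|e(\theta)-e^*|\le3(\epsilon+\delta)L\qquad\text{for all }\theta\in\Theta^*.\tag{3}$$

We also need some geometry.

**Lemma 4.** *For every convex body $P\subset\mathbb R^d$ there are a point $z$ and a convex body $D=-D$ with the following properties.*

1. *$P$ is covered by at most $18^d$ sets of the form $u_i+D/4$.*
2. *Any hyperplane through a point of $C=z+D/2$ has at least a fraction $4^{-d}/2$ of the volume of $P$ on each side.*

*Proof.* By Fubini's theorem,

$$\int\operatorname{vol}\big(P\cap(2z-P)\big)\,dz=2^{-d}(\operatorname{vol}P)^2.$$

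The integrand vanishes outside $P$. So for some $z$, the set $D=(P-z)\cap(z-P)$ has volume at least $2^{-d}\operatorname{vol}P$. (This observation is from (Stein, 1956).)

Choose a maximal collection of points $u_i\in P$ for which the sets $u_i+D/8$ are disjoint. These sets lie in $z+\frac98(P-z)$, so there are at most $(9/8)^d\,8^d\,2^d=18^d$ of them. By maximality, the sets $u_i+D/4$ cover $P$.

If $c\in C$, then $c+D/2\subset z+D\subset P$. Any hyperplane through $c$ bisects $c+D/2$, whose volume is at least $4^{-d}\operatorname{vol}P$. ∎

We call $C$ the *core* and the sets $u_i+D/4$ the *cells*. The *reflection* belonging to cell $i$ is

$$\psi_i=2u_i-z.$$

For $y\in D$ we have $u_i+y/4=\frac12\psi_i+\frac12(z+y/2)$. That is,

$$\text{every point of cell }i\text{ is the midpoint of }\psi_i\text{ and a point of }C.\tag{4}$$

To see why (4) helps, imagine that $\epsilon=0$, that the start state is fixed, and that we can measure expectations exactly. Imagine also that we know $v^*$ and use it in place of $v_\theta$.

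Run the greedy policy of each $\psi_i$, and let $\bar e_i$ be its mean residual. Then $\bar e_i(\theta^*)=0$, while $\bar e_i(\psi_i)$ is the amount by which that policy falls short of optimal. For the cell that contains $\theta^*$, concavity and (4) give a point $c\in C$ with

$$\bar e_i(c)\le-\bar e_i(\psi_i).$$

So either one of these policies is optimal, or some $\bar e_i$ is negative at a point of the core. In the second case a hyperplane through that point cuts away a fixed fraction of $P$ and keeps $\theta^*$. One policy thus serves for a whole cell, and the size of a cell relative to $P$ depends on neither the horizon nor the accuracy.

An online algorithm must do without $v^*$, cope with noise, and abandon bad policies early. Ours works in *epochs*, starting from $P=[-2B,2B]^d$. At the start of each epoch it applies lemma 4 to $P$ and marks all the new cells *live*.

For each cell $i$, the algorithm records the number $n_i$ of trials assigned to the cell, their total length $t_i$, and the sum $S_i$ of their residuals. The *tolerance* of the cell is

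$$\tau_i=\beta(n_i)+3(\epsilon+\delta)t_i,$$

where $\beta$ is a nondecreasing function chosen below.

To *cut at $c$ with* a convex function $h$ means to take a subgradient $p$ of $h$ at $c$, replace $P$ by $\{\theta\in P: p\cdot(\theta-c)\le0\}$, and start a new epoch. The cut keeps every $\theta\in P$ with $h(\theta)<h(c)$.

Each trial, with start state $x$, proceeds as follows.

1. Let $i$ be the live cell with the largest $v_{\psi_i}(x)$, breaking ties by index. Let $c$ maximize $v_c(x)$ over $C$. If $v_c(x)>v_{\psi_i}(x)$, cut at $c$ with $\theta\mapsto v_\theta(x)$ and repeat this step.
2. Assign the trial to cell $i$. Act greedily for $\psi_i$ until it ends, then update $n_i$, $t_i$ and $S_i$.
3. If $S_i(c)<-\tau_i$ for some $c\in C$, cut at $c$ with $-S_i$. Otherwise, if $S_i(\psi_i)>3\tau_i$, mark cell $i$ dead.

The algorithm gives up, and follows an arbitrary fixed policy from then on, if no cell is live, if a cut has $p=0$, or if $\operatorname{vol}P<(2\delta)^d$.

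By lemma 4, each cut multiplies the volume of $P$ by at most $1-4^{-d}/2$. Writing $\ell=\ln(2BHK)$, we see that there are at most $1+2d\,4^d\ell$ epochs. So the number of cells ever created is at most

$$J=18^d\,(1+2d\,4^d\ell).$$

Call a run *good* if, for every cell and every $n$, the sum of $e^*$ over the first $n$ trials assigned to that cell has absolute value at most $\beta(n)$. By (3), throughout a good run,

$$|S_i(\theta)|\le\tau_i\qquad\text{for all cells }i\text{ and all }\theta\in\Theta^*.\tag{5}$$

**Lemma 5.** *In a good run, $P$ always contains $\Theta^*$, no cell that meets $\Theta^*$ is marked dead, and the algorithm never gives up. Whenever a trial with start state $x$ is assigned to cell $i$, we have $v_{\psi_i}(x)\ge v^*(x)-\epsilon$.*

*Proof.* We use induction on the operations of the algorithm. Initially $\Theta^*\subset P$.

Suppose that step 3 marks cell $i$ dead. Then $S_i\ge-\tau_i$ on $C$ and $S_i(\psi_i)>3\tau_i$. By (4) and concavity, $S_i>\tau_i$ on the whole cell. By (5), the cell does not meet $\Theta^*$.

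Suppose that step 3 cuts at $c$. By (5), every $\theta\in\Theta^*$ has $-S_i(\theta)\le\tau_i<-S_i(c)$. So $p\ne0$ and the cut keeps $\Theta^*$.

Now consider step 1. Any $\theta\in\Theta^*$ lies in some live cell $j$. By (4) and convexity, for some $c'\in C$,

$$v_\theta(x)\le\tfrac12v_{\psi_j}(x)+\tfrac12v_{c'}(x)\le\tfrac12v_{\psi_i}(x)+\tfrac12v_c(x).$$

If step 1 cuts, the right side is less than $v_c(x)$, so again $p\ne0$ and the cut keeps $\Theta^*$. If it does not cut, the right side is at most $v_{\psi_i}(x)$, and taking $\theta=\theta^*$ gives the last claim.

Finally, since $\Theta^*\subset P$, the volume of $P$ is at least $(2\delta)^d$ and some cell is live. ∎

We can now add up the losses in a good run. Fix a cell $i$ and set aside the last trial assigned to it, for which $v^*(x_1)-G\le1$. After each of its earlier trials, step 3 neither cut nor marked the cell dead, so $S_i(\psi_i)\le3\tau_i$ held then.

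By (2) and lemma 5, the sum of $v^*(x_1)-G$ over these earlier trials is at most $3\tau_i+\epsilon n_i$. Here we may use the final values of $\tau_i$ and $n_i$, since both only increase. Summing over all cells and using $n_i\le t_i$ gives

$$\sum_{\text{trials}}\big(v^*(x_1)-G\big)\le J+3\sum_i\beta(n_i)+(10\epsilon+9\delta)\sum_it_i.\tag{6}$$

It remains to choose $\beta$ so that most runs are good. Put $\Lambda=\ln(2JK^2)$.

*Proof of theorem 1.* We first show that the noise in one trial does not grow with its length, by the moment argument of (Khas'minskii, 1959). Condition on the history before the trial. In case (a), condition on the start state as well. In either case the cell to which the trial is assigned is then determined.

Let $y_t=r_t+g^*(x_t,a_t)\in[0,2]$, with $y_t=0$ after the trial ends, and let $Y=\sum_ty_t$. By (1), $e^*=EY-Y$. Also by (1), given the history through $x_{t+1}$, the mean of $\sum_{u\ge t}y_u$ is at most $2+V^*(x_{t+1})\le3$. Summing out one index at a time, starting from the last, we get

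$$EY^m\le m!\;E\sum_{t_1\le\dots\le t_m}y_{t_1}\cdots y_{t_m}\le m!\,3^m.$$

So for $|\lambda|\le1/6$ we have $E\exp(\lambda Y)\le1+\lambda EY+18\lambda^2$, and hence

$$E\exp(\lambda e^*)\le\exp(18\lambda^2).\tag{7}$$

Number the cells in order of creation. Fix a cell number and an $n\le K$. Let $X$ be the sum of $e^*$ over the first $n$ trials assigned to that cell, or over all of them if there are fewer. Since each assignment is determined by the information on which (7) is conditioned, $E\exp(\lambda X)\le\exp(18\lambda^2n)$.

Markov's inequality with $\lambda=\pm\min\big(1/6,\sqrt{\Lambda/(18n)}\big)$ shows that $|X|$ exceeds

$$\beta(n)=6\Lambda+9\sqrt{n\Lambda}$$

with probability at most $2\exp(-\Lambda)$. By a union bound over cells and $n$, the run is good with probability at least $1-1/K$.

The left side of (6) has mean $R_K$ and never exceeds $K$. So runs that are not good contribute at most 1. We also have $\sum_i\sqrt{n_i}\le\sqrt{JK}$ and $E\sum_it_i\le HK$. Therefore

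$$R_K\le J+18J\Lambda+27\sqrt{J\Lambda K}+10\,\epsilon HK+10.$$

If $J\Lambda\le K$, this is at most $56\sqrt{J\Lambda K}+10\epsilon HK$. If $J\Lambda>K$, the same bound follows from $R_K\le K$.

Finally, $J=O(d\,72^d\ell)$ and $\Lambda=O(d\ell)$. Since $\sqrt{72}<9$ and $d\le k+1$, we have $\sqrt{J\Lambda}=O(9^k\ell)$. ∎

*Proof of theorem 2.* Treat each step as a trial, so that $K=T$, $H=1$ and $G=r_t$. Use the algorithm for case (b), with $v^*=\rho^*\in[0,1]$. The derivation of (6) is unchanged, since it never used the mean of $e^*$.

At step $t$,

$$e^*=\xi_t+V^*(x_{t+1})-V^*(x_t),\qquad \xi_t=\rho^*+Q^*(x_t,a_t)-r_t-V^*(x_{t+1}).$$

Given the past and the action, $\xi_t$ has mean zero and lies in an interval of length $1+s$.

Step 1 does not look at the state, so it keeps choosing the same cell until that cell dies or the epoch ends. The steps assigned to any one cell are therefore consecutive, and their $V^*$ terms telescope to at most $s$ in absolute value.

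By the Azuma–Hoeffding inequality, the sum of $\xi_t$ over a cell's first $n$ steps exceeds $(1+s)\sqrt{n\Lambda/2}$ in absolute value with probability at most $2\exp(-\Lambda)$. So with $\beta(n)=2(1+s)\sqrt{n\Lambda}$, the run is good with probability at least $1-1/T$.

Now (6) bounds the regret by $J+6(1+s)\sqrt{J\Lambda T}+10\epsilon T+10$, and we finish as before. ∎

One more modification makes the algorithm incremental. Keep $P$ as an ellipsoid $\{z+Ay:\|y\|_2\le1\}$, starting from the ball of radius $2B\sqrt d$, and take

$$D=\{Ay:\|y\|_1\le1/d\}.$$

A grid of spacing $1/(2d^2)$ in $y$ gives $(4d^2+1)^d$ cells that cover $P$.

Every cut now passes through a point with $\|y\|_2\le1/(2d)$. By the shallow-cut formula of the ellipsoid method (Bland *et al.*, 1981), the part that is kept lies in an explicit ellipsoid of volume at most $\exp(-1/(8d+8))\operatorname{vol}P$. Take that ellipsoid as the next $P$.

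The analysis used only the covering, property (4), and a bound $J$ on the number of cells. It therefore still applies, with $J=(2k)^{O(k)}\ell$. This proves both theorems with $(2k)^{O(k)}$ in place of $9^k$.

The core now has $2d$ vertices, and by convexity steps 1 and 3 need examine only these. So it is enough to accumulate $S_i(\psi_i)$, together with the value and a subgradient of $-S_i$ at each vertex. No transitions are stored. With at most $m$ actions per state, $T$ steps take $(2k)^{O(k)}m(T+\ell)$ operations on real numbers.

The closest earlier algorithm is OLIVE (Jiang *et al.*, 2017), which also chooses optimistically and tests candidates by their mean Bellman residual. It acts on one of the surviving candidates, and its guarantee depends on the residuals forming a matrix of low rank. Here concavity and the reflection (4) take the place of that assumption.

The other ingredients also have a history. Identity (1) underlies (Kakade and Langford, 2002) and the estimation of gaps in (Murphy, 2003). Concavity of the Bellman residual is the basis of the linear programming approach (de Farias and Van Roy, 2003). Cutting a convex body near its center goes back to (Levin, 1965, Newman, 1965). Property (4) was suggested by the classical equivalence between covering a convex body with smaller copies of itself and lighting it from outside (Bezdek and Khan, 2018).

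## 4 LOWER BOUNDS

Both parts of theorem 3 use a standard argument from (Auer *et al.*, 2002). Suppose that each of $M_1,\dots,M_N$ differs from an MDP $M_0$ only on its own set of (state, action) pairs, and that these sets are disjoint. Suppose that at each such pair the relative entropy of the outcome under $M_0$ with respect to $M_i$ is at most $\kappa$. Suppose also that, under $M_0$, the learner makes at most $\nu$ visits to these pairs in expectation.

Let $X_1,\dots,X_N\ge0$ be functions of the history with $\sum_iX_i\le1$. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give

$$\frac1N\sum_iE_{M_i}X_i\le\frac1N+\sqrt{\frac{\kappa\nu}{2N}}.\tag{8}$$

*Proof of theorem 3(i).* We adapt the construction of (Wang *et al.*, 2021), adding discounting and noise. Let $n=\lfloor(k-3)/2\rfloor$ and $N=\lfloor\exp(n/1024)\rfloor-1$, and assume $N\ge4$. By Hoeffding's inequality and a union bound, there are $\sigma_0,\dots,\sigma_N\in\{\pm1\}^n$ with $|\sigma_j\cdot\sigma_l|\le n/16$ for $j\ne l$. Put

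$$\alpha_{jl}=\frac{1+8\,\sigma_j\cdot\sigma_l/n}9,\qquad\Delta=\tfrac14\min\big(1,\sqrt{N/K}\big).$$

Then $\alpha_{jj}=1$, and $1/18\le\alpha_{jl}\le1/6$ for $j\ne l$.

The states are $0,\dots,N$ and two absorbing states, *win* and *lose*. Trials start at $0$. The only reward is $1-\gamma$ per step at *win*. At state $j$ the actions are $l\in\{1,\dots,N\}\setminus\{j\}$. Action $l$ leads to state $l$ with probability $\alpha_{jl}/\gamma$, to *win* with probability $q_{jl}/\gamma$, and otherwise to *lose*.

In $M_0$ we set $q_{jl}=(1-\alpha_{jl})/4$. In $M_i$ we increase each $q_{ji}$ by $\Delta\alpha_{ji}(1-\mu_i)$, where $\mu_i$ is the largest $\alpha_{il}^2$ over the actions $l$ at state $i$. In all these MDPs, *win* and *lose* each have probability at least $1/6$.

We claim that in $M_i$

$$Q^*(j,l)=\tfrac14+\Delta\,\alpha_{jl}\alpha_{il}.$$

Under this formula, action $i$ is best at every state $j\ne i$, by a margin of at least $\Delta/36$. So the formula gives $V^*(j)=\frac14+\Delta\alpha_{ij}$ for $j\ne i$, and $V^*(i)=\frac14+\Delta\mu_i$. Substituting these values verifies Bellman's equation $Q^*(j,l)=q_{jl}+\alpha_{jl}V^*(l)$, which proves the claim.

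For the decoder, take one feature for each pair $(f,\omega)$ with $1\le f\le n$ and $\omega=\pm1$. In $M_i$ its weight is $\frac14+\Delta(1+8\omega\sigma_{if})/9$. Add three features with weights $\frac14$, $1$ and $0$; the last two represent *win* and *lose*.

Let $\phi(j,l)$ put mass $\alpha_{jl}/n$ on each feature $(f,\sigma_{lf})$ and its remaining mass on the feature of weight $\frac14$. These probability vectors do not depend on $i$, and they represent $Q^*$ exactly with weights in $[0,1]$.

Passing from $M_0$ to $M_i$ moves probability at most $\Delta/3$ from *lose* to *win*. Bounding relative entropy by $\chi^2$ divergence, we can take $\kappa=4\Delta^2/3$. A trial spends at most $6/5$ steps in states $0,\dots,N$ on average, so we can take $\nu=6K/5$.

Let $X_i$ be the fraction of trials whose first action is $i$. By (8), some $i$ has $E_{M_i}X_i\le1/2$. In that MDP, $R_K\ge K\Delta/72$. Since $N=2^{\Theta(k)}$, the result follows. ∎

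*Proof of theorem 3(ii).* We hide a goal in a hypercube, an idea used for finite horizons in (Weisz *et al.*, 2022). The states are $\{\pm1\}^k$, and each action flips one coordinate. Put $N=2^k$ and $\Delta=\frac18\sqrt{N/T}\le1/(8k)$.

In $M_0$ all rewards are Bernoulli with mean $1/2$. In $M_\sigma$, a step that enters state $\sigma$ has mean reward $1/2+\Delta$ instead.

If action $a$ leads from $x$ to $y$, set $\phi(x,a)=y/k$ and $Q^*(x,a)=\Delta\,y\cdot\sigma/4$. This is linear, with weights $k\Delta\sigma/4$. It gives

$$V^*(y)=\frac{\Delta\,y\cdot\sigma}4+\begin{cases}\Delta/2&y\ne\sigma\\-\Delta/2&y=\sigma.\end{cases}$$

So the equation of theorem 2 holds in $M_\sigma$ with $\rho^*=(1+\Delta)/2$. The span of $V^*$ is at most $k\Delta/2\le1$.

Let $X_\sigma$ be the fraction of steps that enter $\sigma$. The regret in $M_\sigma$ is $T\Delta(\frac12-E_{M_\sigma}X_\sigma)$. By (8) with $\kappa=8\Delta^2$ and $\nu=T$, some $\sigma$ has $E_{M_\sigma}X_\sigma\le3/8$. Its regret is at least $T\Delta/8=\sqrt{2^kT}/64$. ∎

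## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

K. Bezdek and M. A. Khan. The geometry of homothetic covering and illumination. In *Discrete Geometry and Symmetry*. Springer, 2018.

R. G. Bland, D. Goldfarb, and M. J. Todd. The ellipsoid method: a survey. *Operations Research*, 29(6):1039–1091, 1981.

D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6):850–865, 2003.

S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

S. S. Du, S. M. Kakade, J. D. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: a structural framework for provable generalization in RL. In *International Conference on Machine Learning*, 2021.

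G. J. Gordon. Stable function approximation in dynamic programming. In *International Conference on Machine Learning*, 1995a.

G. J. Gordon. Online fitted reinforcement learning. In *Workshop on Value Function Approximation, International Conference on Machine Learning*, 1995b.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *International Conference on Machine Learning*, 2017.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4(3):309–318, 1959.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.

S. A. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B*, 65(2):331–355, 2003.

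D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12(3):395–398, 1965.

S. Stein. The symmetry function in a convex body. *Pacific Journal of Mathematics*, 6:145–148, 1956.

S. Wang. Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636, 2026.

Y. Wang, R. Wang, and S. M. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. In *Advances in Neural Information Processing Systems*, 2021.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *Algorithmic Learning Theory*, 2021.

G. Weisz, C. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *Algorithmic Learning Theory*, 2022.

Z. Wen and B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research*, 42(3):762–782, 2017.

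A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. In *International Conference on Machine Learning*, 2020.
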